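\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\hp}{\hat\pi}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\out}{\operatorname{out}}

\title{Sharp Limits for Adaptive Quasi Markov Chain Monte Carlo\\ in a One-Dimensional Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The adaptive importance sampling quasi-MCMC method of Schwedes and Calderhead makes $N$ proposals in each of $L$ iterations. Its squared error has been observed to decay almost like $n^{-2}$, where $n=NL$, as $N$ increases. We determine the limits of this behaviour for smooth positive targets on an interval, with truncated Gaussian independence proposals. For full-period congruential and shift register generators with a random seed and shift, the mean squared error has exact order $n^{-1}$ as $N\to\infty$ with $L\ge2$ fixed, unless the integrand is constant or the adaptation starts at its limit. We then let $L\ge2$ be arbitrary and $N$ exceed a constant, assume that the $L$ selection steps use independent random numbers, and take the worst case over smooth integrands and initial proposals. Among all drivers that give each single iteration IID uniform inputs, the smallest mean squared error has order $(N+L)/n^2$. The best rate is therefore $n^{-3/2}$. A Latin hypercube attains it, and the generators above cannot improve on it by more than logarithmic factors. For generic targets we also treat all drivers with identically distributed blocks of uniform inputs, under a fourth moment bound on their discrepancy. The optimal order is then $\min\{N^{-2},(N+L)/n^2\}$, and the first term is available only at the price of a bias that further iterations do not remove.
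\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) estimate based on $n$ pseudo-random samples typically has a mean squared error (MSE) of order $n^{-1}$, whereas quasi-Monte Carlo (QMC) rules reach almost $n^{-2}$ for smooth integrals over a cube. One way to bring the two together is to replace the independent and identically distributed (IID) inputs of the chain by a completely uniformly distributed (CUD) sequence. In practice this usually means running through the whole period of a small linear congruential generator (LCG) or linear feedback shift register (LFSR).

Shuffled QMC points were used in a Gibbs sampler in \cite{Liao}. Consistency under CUD inputs was proven in \cite{OT} for finite and in \cite{CDO} for continuous state spaces, and suitable generators are given in \cite{TO,CMNO}. Less is known about rates. Almost the QMC rate is obtained in \cite{Chen} under strong contraction, and \cite{DRZ} proves that drivers with almost the Monte Carlo rate exist for uniformly ergodic chains. More recently, \cite{DH} combined CUD inputs with unbiased estimation. Improved rates have also been proven for two related methods, namely arrays of Metropolis--Hastings chains over a fixed horizon \cite{DDPZ} and adaptive multiple importance sampling \cite{CDWH}.

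Schwedes and Calderhead \cite{SC} use CUD inputs in the multiple proposal sampler of \cite{Tje,Cal}. Each of $L$ iterations forms an importance sampling estimate from $N$ new proposals and one state retained from the previous iteration. Their final method, Algorithm~7 of \cite{SC}, also adapts the proposal mean and covariance. They report a rate close to $n^{-2}$ in $n=NL$ as the number of proposals grows, and ask for a theory of this rate \cite[Section~6.2]{SC}.

In this work we give matching lower and upper bounds for that algorithm in a setting favourable to QMC: one dimension, a smooth target, and independence proposals with weights bounded above and below. The results are listed in Table~\ref{tab}. With a full-period generator and $L$ fixed, adaptation returns the method to the Monte Carlo rate. With independent selection steps, and a driver under which each single iteration has its usual law, the largest possible gain over the rate $n^{-1}$ is a factor of order $\min\{N,L\}$. This gives $n^{-3/2}$ at best. We are not aware of earlier lower bounds for this algorithm.

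\begin{table}[ht]
\centering\small
\caption{Order of the worst-case MSE in the model of Section~\ref{sec:model}. ``All'' means $N\ge N_0$ and $L\ge2$. The classes of drivers are defined in Sections~\ref{sec:drivers} and \ref{sec:gen}.}\label{tab}
\begin{tabular}{@{}lllll@{}}\toprule
Driver & Selection & Range & Order & Result\\\midrule
Any full-period & arbitrary & $L\ge2$ fixed, $N\to\infty$ & $\asymp n^{-1}$ & \ref{thm:fixed}\\
Any full-period & independent & all & $\gtrsim n^{-3/2}(\log n)^{-4}$ & \ref{thm:gen}\\
Any block-exact & arbitrary & $N\ge N_0$, $2\le L\le c\sqrt N$ & $\gtrsim N/n^2$ & \ref{thm:exact}\\
Best block-exact & independent & all & $\asymp (N+L)/n^2$ & \ref{cor:opt}\\
Best homogeneous & independent & all, generic target & $\asymp\min\{N^{-2},(N+L)/n^2\}$ & \ref{cor:opt}\\\bottomrule
\end{tabular}
\end{table}

The lower bounds come from a conflict between two parts of the algorithm. For IID proposals, the retained state is known to remove the $1/N$ bias of self-normalisation \cite{BR}. We prove a converse: the retained state itself leaves a bias of order $1/N$, unless the proposals of each iteration are about as noisy as an IID sample. A driver may still try to make this noise cancel between iterations. Adaptation prevents that, because the early iterations integrate different functions from the later ones.

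In Section~\ref{sec:model} we describe the model and collect three estimates. Section~\ref{sec:gen} treats full-period generators with $L$ fixed. Section~\ref{sec:lower} contains the lower bounds for general $N$ and $L$, and Section~\ref{sec:upper} the matching constructions. We end with a discussion. The longer proofs are in the appendix.

\section{The Sampler and Its Drivers}\label{sec:model}

\subsection{Algorithm description}

Let $\pi$ be a positive $C^\infty$ density on $\Omega=[-1,1]$, with mean and variance $\gamma^*=(\mu^*,\Sigma^*)$. Fix $\varepsilon>0$. For $\gamma=(\mu,\Sigma)\in\Y=[-1,1]\times[0,4]$, let $q_\gamma$ be the density of $\mathcal N(\mu,\Sigma+\varepsilon)$ conditioned on $\Omega$. As in \cite{HST}, the constant $\varepsilon$ keeps the proposal from degenerating. Write $F_\gamma$ for its distribution function, $\Psi_\gamma=F_\gamma^{-1}$, and $w_\gamma=\pi/q_\gamma$. These functions are smooth in all their arguments, and $w_\gamma$ is bounded away from zero.

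Algorithm~\ref{alg} is the method of \cite[Section~5.3]{SC} with these proposals. Its output is the importance sampling estimator of \cite[Section~4.2]{SC}. All parameters $\gamma_\ell$ stay in $\Y$.

\begin{algorithm}[ht]
\KwIn{Deterministic $X_0\in\Omega$ and $\gamma_1=(\mu_1,\Sigma_1)\in\Y$, integrand $f\in C^\infty(\Omega)$, blocks $U_\ell=(U_{\ell,1},\dots,U_{\ell,N})\in[0,1]^N$ for $\ell=1,\dots,L$}
\For{$\ell=1,\dots,L$}{
Put $y_0=X_{\ell-1}$ and $y_i=\Psi_{\gamma_\ell}(U_{\ell,i})$ for $i=1,\dots,N$\;
Form $\hp_\ell=\sum_{i=0}^Nw_{\gamma_\ell}(y_i)\delta_{y_i}\big/\sum_{i=0}^Nw_{\gamma_\ell}(y_i)$\;
Select $X_\ell$ from $y_0,\dots,y_N$\;
$\mu_{\ell+1}=\mu_\ell+\big(\hp_\ell(y)-\mu_\ell\big)/(\ell+1)$\;
$\Sigma_{\ell+1}=\Sigma_\ell+\big(\hp_\ell((y-\mu_{\ell+1})^2)-\Sigma_\ell\big)/(\ell+1)$\;}
\Return $\hat I=L^{-1}\sum_{\ell=1}^L\hp_\ell(f)$\;
\caption{Adaptive importance sampling quasi-MCMC with independence proposals}\label{alg}
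\end{algorithm}

We put $n=NL$ and define the worst-case MSE by
\[
\Err=\sup\big\{\E(\hat I-\pi(f))^2:\ \gamma_1\in\Y,\ f\in C^\infty(\Omega),\ \|f\|_{C^3}\le1\big\}.
\]
We call $f$ \emph{centred} if $\pi(f)=0$. Subtracting a constant from $f$ does not change the error, so we work with centred $f$. The error is then $S/L$, where $S=\sum_{\ell\le L}\hp_\ell(f)$.

The positive constants $c,C,N_0,L_0$, and those implied by $O(\cdot)$ and $\asymp$, may depend on $\pi$, $\varepsilon$, the constant $K$ below and any fixed integrand. Unless stated otherwise, they do not depend on $N$, $L$, the driver or the starting values. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $\|\cdot\|$ for the norm of $L^2[0,1]$.

\subsection{Drivers and selection}\label{sec:drivers}

A \emph{driver} is a random array $(U_1,\dots,U_L)$ that does not depend on $f$ or $\gamma_1$. Let $\nu_\ell$ be the empirical measure of block $\ell$, and let
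\[
D_\ell=\Big(\int_0^1(\nu_\ell[0,u]-u)^2\,\mathrm du\Big)^{1/2}
\]
be its $L^2$ discrepancy. We put $\delta=\max_\ell\|D_\ell\|_2$.

We say that the selection is \emph{arbitrary} if nothing is assumed about how $X_\ell$ is chosen. This includes the rule of \cite{SC}, which uses the next number of the CUD sequence. Our results for general $L$ need the following condition on these $L$ additional inputs.

\begin{assumption}[Independent selection]\label{as:sel}
The state $X_\ell$ is drawn from $\hp_\ell$ by inversion of $v_\ell$, where $v_1,\dots,v_L$ are IID uniform and independent of the driver.
\end{assumption}

\begin{assumption}[Homogeneous driver]\label{as:hom}
The blocks $U_1,\dots,U_L$ have the same law, each entry is uniform on $[0,1]$, and $\|D_1\|_4\le KN^{-1/2}$ for a fixed $K\ge1$.
\end{assumption}

Assumption~\ref{as:hom} allows any dependence between blocks. We call a driver \emph{block-exact} if each block is uniform on $[0,1]^N$. Any sequence becomes block-exact when one uniform rotation or digital shift of $[0,1]^N$ is applied to all its blocks, which is a usual randomisation in this field \cite{OT,DH}. By Jensen's inequality and the fourth binomial moment, block-exact drivers are homogeneous with $K=1$. So are drivers that use a randomly shifted $N$-point lattice in each iteration, for which $D_\ell\le1/N$.

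\subsection{Basic estimates}

We always have $(\sqrt{12}\,N)^{-1}\le D_\ell\le1$. Integration by parts gives $|\nu_\ell(\phi)|\le\|\phi'\|D_\ell$ whenever $\int_0^1\phi=0$. For centred $g$ define
\[
h^g_\gamma=(w_\gamma g)\circ\Psi_\gamma,\qquad s_\gamma=w_\gamma\circ\Psi_\gamma-1,\qquad e^g_\ell(\gamma)=\frac{\nu_\ell(h^g_\gamma)}{1+\nu_\ell(s_\gamma)} .
\]
The functions $h_\gamma^g$ and $s_\gamma$ have integral zero for every $\gamma$, and hence so do their derivatives in $\gamma$. We omit the superscript when $g=f$.

Let $\hp_\ell^{x,\gamma}$ be the value of $\hp_\ell$ when $X_{\ell-1}=x$ and $\gamma_\ell=\gamma$. Then
\begin{equation}\label{eq:ratio}
\hp_\ell^{x,\gamma}(g)=\frac{\nu_\ell(h^g_\gamma)+(w_\gamma g)(x)/N}{1+\nu_\ell(s_\gamma)+w_\gamma(x)/N}.
\end{equation}
All denominators here are at least $\min_{\gamma,y}w_\gamma(y)>0$. Therefore, for every block,
\begin{align}
\hp_\ell^{x,\gamma}(g)&=e^g_\ell(\gamma)+(w_\gamma g)(x)/N+O(D_\ell/N),\label{eq:e1}\\
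\partial_\gamma^\alpha e^g_\ell(\gamma)&=\nu_\ell(\partial_\gamma^\alpha h^g_\gamma)+O(D_\ell^2)=O(D_\ell),\qquad|\alpha|\le2,\label{eq:e2}\\
|\hp_\ell^{x,\gamma}(g)|&\le C\|g\|_{C^1}D_\ell .\label{eq:e3}
\end{align}

Let $\bar\gamma_\ell$ be the deterministic parameters obtained by replacing every $\hp_k$ by $\pi$. With $a_1=\mu_1-\mu^*$,
\begin{equation}\label{eq:bar}
\bar\gamma_\ell=\gamma^*+\frac1\ell\Big(a_1,\ \Sigma_1-\Sigma^*+a_1^2\sum_{k=2}^\ell k^{-2}\Big).
\end{equation}
The next three lemmas are proven in Appendix~\ref{app:basic}.

\begin{lemma}[Parameter path]\label{lem:path}
For arbitrary selection, every event $G$ and every $p\in[1,\infty]$, we have $\|(\gamma_\ell-\bar\gamma_\ell)1_G\|_p\le C\max_k\|D_k1_G\|_p$.
\end{lemma}

\begin{lemma}[Contribution of the retained states]\label{lem:ret}
Let $b(f)=\pi(w_{\gamma^*}f)$. Under Assumption~\ref{as:sel},
\[
\Big\|S-\sum_{\ell=1}^Le_\ell(\gamma_\ell)-\frac{L\,b(f)}N\Big\|_2\le C\,\frac{\sqrt L+\delta L}N .
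\]
For arbitrary selection the left hand side is at most $CL/N$.
\end{lemma}

For $\theta\in[0,1]$, let $S_\theta$ be the value of $S$ when $\gamma_1=\gamma^*+(0,\theta)$, and abbreviate $h_\theta=h_{\gamma^*+(0,\theta)}$. Runs with different $\theta$ use the same driver.

\begin{lemma}[Comparison of two runs]\label{lem:comp}
Let $L\le N$, $\Lambda=1+\log L$, $0<\eta\le1/\Lambda$ and $G=\{\max_\ell D_\ell\le\eta\}$. Under Assumption~\ref{as:sel},
\[
\Big\|\Big(S_\theta-S_0-\sum_{\ell=1}^L\nu_\ell(h_{\theta/\ell}-h_0)\Big)1_G\Big\|_2\le C\Big(\delta\eta\Lambda^2+\frac{\delta L}N+\frac{\sqrt L}N\Big).
\]
For arbitrary selection the same holds with $L/N$ in place of $\sqrt L/N$.
\end{lemma}

\section{Full-Period Generators}\label{sec:gen}

\subsection{Construction}

Let $\mathbb F$ be a field with $Q$ elements, let $\alpha$ generate $\mathbb F^\times$, and put $P=Q-1$. We consider two output maps.
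\begin{itemize}
\item (LCG) $Q$ is prime, $\out(z)=z/Q$, and $\oplus$ is addition modulo one.
\item (LFSR) $Q=2^r$, and $\oplus$ is addition of binary digits without carry. The number $\out(z)$ has finitely many binary digits, each $\mathbb F_2$-linear in $z$, and the first $r$ of them determine $z$.
\end{itemize}
These are the multiplicative congruential and Tausworthe generators of maximal period, the types used in \cite{OT,CMNO,SC}. We randomise them by setting $u_t=\out(\alpha^tz)\oplus\xi$, where the seed $z\in\mathbb F^\times$ and the shift $\xi\in[0,1)$ are independent and uniform.

A \emph{full-period driver} takes as its blocks $L$ runs of $N$ consecutive terms $u_t$, disjoint modulo $P$, with $P/2\le n\le P$. For example, take $N+1=\lfloor Q/L\rfloor$ and leave one term after each block for the selection, as in \cite{SC}. Then $P-n\le2L$.

\begin{lemma}[Parts of a period]\label{lem:gen}
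Consider a full-period driver with $L\ge2$. Let $g_1,\dots,g_L$ be functions on $[0,1]$ with integral zero and total variation at most $M$, and let $\bar g$ be their average. Then
\begin{equation}\label{eq:cov}
N\,\E\Big(\sum_{\ell=1}^L\nu_\ell(g_\ell)\Big)^2=\sum_{\ell=1}^L\|g_\ell-\bar g\|^2+L\Big(1-\frac nP\Big)\|\bar g\|^2+O(M^2/N).
\end{equation}
Moreover $\delta\le CN^{-1/2}$, and $\max_\ell D_\ell\le C(L/N)^{1/2}\log^2n$ almost surely.
\end{lemma}
\begin{proof}See Appendix~\ref{app:gen}.\end{proof}

Equation \eqref{eq:cov} says that any change of the integrand between iterations is integrated with Monte Carlo accuracy. The choice of multiplier or feedback polynomial has no effect on the leading term.

\subsection{Increasing the number of proposals}

\begin{theorem}[Adaptation restores the Monte Carlo rate]\label{thm:fixed}
Fix $L\ge2$, $\gamma_1\in\Y$ and a centred $f$. Let $N\to\infty$ along any sequence of full-period drivers. For arbitrary selection,
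\[
n\,\E\hat I^{\,2}=\frac1L\sum_{\ell=1}^L\|h_{\bar\gamma_\ell}-\bar h\|^2+\Big(1-\frac nP\Big)\|\bar h\|^2+o(1),\qquad \bar h=\frac1L\sum_{\ell=1}^Lh_{\bar\gamma_\ell},
\]
and the same holds for $n\Var\hat I$. The first term is positive whenever $f\ne0$ and $\gamma_1\ne\gamma^*$. Moreover $\Err\asymp n^{-1}$, with constants that depend on $L$.
\end{theorem}

\begin{proof}
Here constants may depend on $L$. By Lemmas~\ref{lem:gen} and \ref{lem:path}, both $D_\ell$ and $|\gamma_\ell-\bar\gamma_\ell|$ are at most $\eta=CN^{-1/2}\log^2n$. By \eqref{eq:e1} and \eqref{eq:e2}, $\hp_\ell(f)=\nu_\ell(h_{\bar\gamma_\ell})+O(\eta D_\ell+1/N)$. Hence
\[
\Big\|S-\sum_\ell\nu_\ell(h_{\bar\gamma_\ell})\Big\|_2\le CN^{-1}\log^2n .
\]
The sum has mean zero, so \eqref{eq:cov} gives both expansions.

If $\gamma_1\neq\gamma^*$, then $\bar\gamma_1\ne\bar\gamma_2$ by \eqref{eq:bar}. It therefore suffices to show that
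\begin{equation}\label{eq:inj}
h_\gamma\ne h_{\gamma'}\qquad\text{if }\gamma\ne\gamma'\text{ and }f\ne0 .
\end{equation}
Put $\Phi(y)=\int_{-1}^y\pi f$, so that $h_\gamma=(\Phi\circ\Psi_\gamma)'$. If $h_\gamma=h_{\gamma'}$, then $\Phi$ is invariant under the increasing homeomorphism $\Psi_{\gamma'}\circ F_\gamma$ of $\Omega$. Its fixed points are the zeros in $\Omega$ of the nonzero entire function $F_\gamma-F_{\gamma'}$, so there are finitely many. Every orbit converges to one of them. Thus $\Phi$ takes finitely many values, so it is constant and $f=0$.

Finally, \eqref{eq:e3} gives $\Err\le C\delta^2\le C/N$.
\end{proof}

If the adaptation is switched off, the same proof applies with $\gamma_\ell=\bar\gamma_\ell=\gamma_1$. For fixed $L$ and $P-n\le2L$, it gives an MSE of $O(n^{-2}\log^4n)$. The loss in Theorem~\ref{thm:fixed} is thus caused by the adaptation.

\section{Lower Bounds for Any Number of Iterations}\label{sec:lower}

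\subsection{Noise from the selection}

The error found above is of order $N/n^2$, so one might try to reduce it by using fewer proposals and more iterations. The retained states then become the main source of error.

\begin{lemma}[Selection noise]\label{lem:sel}
Let $f\ne0$ be centred and let Assumption~\ref{as:sel} hold. There are $\eta_0,c,N_0>0$ such that, if $N\ge N_0$, $L\ge2$ and $\Pr(D_\ell>\eta_0)\le1/4$ for all $\ell$, then $\Var\hat I\ge cL/n^2$ for every $\gamma_1$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:sel}.\end{proof}

By Markov's inequality, the condition on $D_\ell$ holds for homogeneous and for full-period drivers once $N$ is large.

\begin{theorem}[Lower bound for generators]\label{thm:gen}
Under Assumption~\ref{as:sel}, every full-period driver with $N\ge N_0$ and $L\ge2$ satisfies
\[
\Err\ge c\,\frac{L+N(\log n)^{-8}}{n^2}\ge c\,n^{-3/2}(\log n)^{-4}.
\]
\end{theorem}

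\begin{proof}
Fix a centred $f\ne0$ with $\|f\|_{C^3}\le1$, and a small constant $\beta>0$. If $L\ge\beta N(\log n)^{-8}$, use Lemma~\ref{lem:sel}. Otherwise, Lemma~\ref{lem:gen} allows us to apply Lemma~\ref{lem:comp} with $\theta=1$, $\eta=C\sqrt\beta(\log n)^{-2}$ and $\Pr(G)=1$. Its right hand side is at most $C\sqrt{\beta/N}$. By \eqref{eq:cov} with $g_\ell=h_{1/\ell}-h_0$,
\[
N\,\E\Big(\sum_\ell\nu_\ell(g_\ell)\Big)^2\ge\tfrac12\|h_1-h_{1/2}\|^2-C/N,
\]
and the first term on the right is positive by \eqref{eq:inj}. For small $\beta$ and large $N$ we obtain $\|S_1-S_0\|_2\ge cN^{-1/2}$. One of the two runs therefore has MSE at least $c/(NL^2)=cN/n^2$, which suffices as $L\le N$. The last inequality of the theorem follows from $x+y\ge2\sqrt{xy}$.
\end{proof}

\subsection{Noise from the first iteration}

A general driver may correlate its blocks so that their errors cancel. The initial parameter enters iteration $\ell$ with weight $1/\ell$, and these weights leave room for such cancellation. A second difference in the initial parameter replaces them by $1/\ell^2$. The first block then outweighs all the others together.

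\begin{lemma}[The first block cannot be cancelled]\label{lem:first}
Fix $c_1>0$ and a centred $f$ with $\|f\|_{C^3}\le1$, and put $k=\partial_\Sigma^2h^f_\gamma|_{\gamma=\gamma^*}$. Suppose that Assumption~\ref{as:hom} holds and that $\|\nu_1(k)\|_2\ge c_1N^{-1/2}$. Then, for $N\ge N_0$ and $L\ge2$:
\begin{enumerate}
\item under Assumption~\ref{as:sel}, $\Err\ge c(N+L)/n^2$;
\item for arbitrary selection, $\Err\ge cN/n^2$ provided $L\le c\sqrt N$.
\end{enumerate}
Here $c$ and $N_0$ may also depend on $c_1$.
\end{lemma}

\begin{proof}
For $0<\theta\le1/2$, Taylor's theorem gives
\[
Z:=\sum_{\ell=1}^L\nu_\ell\big(h_{2\theta/\ell}-2h_{\theta/\ell}+h_0\big)=\theta^2\sum_{\ell=1}^L\frac{\nu_\ell(k)}{\ell^2}+O\Big(\theta^3\sum_{\ell=1}^L\frac{D_\ell}{\ell^3}\Big).
\]
All $\nu_\ell(k)$ have the same law, and $\sum_{\ell\ge2}\ell^{-2}<2/3$. By the triangle inequality,
\[
\|Z\|_2\ge(c_1\theta^2/3-C\theta^3)N^{-1/2}.
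\]
Fix $\theta$ so small that the bracket is positive.

Let $L\le N$ and take $\eta=N^{-1/8}$ in Lemma~\ref{lem:comp}. Then $\Pr(G^c)\le LK^4N^{-2}\eta^{-4}\le K^4N^{-1/2}$. Since $\|Z\|_4\le CN^{-1/2}$, H\"older's inequality gives $\|Z1_{G^c}\|_2\le CN^{-5/8}$. Under Assumption~\ref{as:sel}, Lemma~\ref{lem:comp} for $\theta$ and $2\theta$ gives
\[
\|(S_{2\theta}-2S_\theta+S_0-Z)1_G\|_2\le CN^{-1/2}\big(N^{-1/8}\log^2N+\sqrt{L/N}\big).
\]
Hence there is $c_2\in(0,1)$ such that, for large $N$ and $L\le c_2N$, one of $S_0,S_\theta,S_{2\theta}$ has $L^2$ norm at least $cN^{-1/2}$. This gives $\Err\ge cN/n^2$, and so the first claim in this range. For $L>c_2N$ it follows from Lemma~\ref{lem:sel}.

For arbitrary selection, $\sqrt{L/N}$ in the last display is replaced by $L/\sqrt N$. This gives the second claim.
\end{proof}

\begin{theorem}[Lower bound for block-exact drivers]\label{thm:exact}
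For every target, both conclusions of Lemma~\ref{lem:first} hold for all block-exact drivers. In particular, under Assumption~\ref{as:sel}, $\Err\ge cn^{-3/2}$ for all $N\ge N_0$ and $L\ge2$.
\end{theorem}
\begin{proof}
Here $\|\nu_1(k)\|_2=\|k\|N^{-1/2}$. An integrand with $k\ne0$ exists by Lemma~\ref{lem:test} below.
\end{proof}

\subsection{Bias from evenly spread blocks}

It remains to consider drivers whose individual blocks are more evenly spread than IID samples.

\begin{lemma}[Bias]\label{lem:bias}
Let Assumptions~\ref{as:sel} and \ref{as:hom} hold, let $f$ be centred, and let $\gamma_1=\gamma^*$. Put
\[
\rho=\|\nu_1(h_{\gamma^*})\|_2+\|\nu_1(\partial_\mu h_{\gamma^*})\|_2+\|\nu_1(\partial_\Sigma h_{\gamma^*})\|_2 .
\]
Then $|N\,\E\hat I-b(f)|\le C\big(\sqrt N\rho+N^{-1/2}+L^{-1/2}\big)$.
\end{lemma}

\begin{proof}
Put $\zeta_\ell=\gamma_\ell-\gamma^*$. Lemma~\ref{lem:path} gives $\|\zeta_\ell\|_4\le CN^{-1/2}$. By the definition of $e_\ell$ and \eqref{eq:e2},
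\[
e_\ell(\gamma_\ell)=\nu_\ell(h_{\gamma^*})-\nu_\ell(h_{\gamma^*})\nu_\ell(s_{\gamma^*})+\nu_\ell(\nabla_\gamma h_{\gamma^*})\cdot\zeta_\ell+O\big(D_\ell(D_\ell+|\zeta_\ell|)^2\big).
\]
The first term has mean zero. By the Cauchy--Schwarz inequality, the next two have means $O(\rho N^{-1/2})$. The remainder has mean $O(N^{-3/2})$. Now sum over $\ell$ and apply Lemma~\ref{lem:ret}.
\end{proof}

To combine this with Lemma~\ref{lem:first}, we need the three functions in $\rho$ to be second derivatives belonging to other integrands.

\begin{lemma}[Test integrands]\label{lem:test}
For every target there is a smooth centred $f$ with $\partial_\Sigma^2h^f_{\gamma^*}\ne0$. Moreover, there are an open interval $I\subset\Omega$ and a linear space $E\subset C^\infty(I)$ of dimension at most seven, both depending only on $\gamma^*$ and $\varepsilon$, with the following property. If $\pi|_I\notin E$, there are smooth centred $f_0,\dots,f_3$ with $\|f_j\|_{C^3}\le1$ such that $b(f_0)\ne0$ and, at $\gamma=\gamma^*$,
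\[
h_\gamma^{f_0}=\partial_\Sigma^2h_\gamma^{f_1},\qquad\partial_\mu h_\gamma^{f_0}=\partial_\Sigma^2h_\gamma^{f_2},\qquad\partial_\Sigma h_\gamma^{f_0}=\partial_\Sigma^2h_\gamma^{f_3}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:test}.\end{proof}

We call $\pi$ \emph{generic} if $\pi|_I\notin E$. Among the targets with a given mean and variance, the generic ones form an open and dense set in $C^\infty(\Omega)$. Indeed, $E$ is finite-dimensional, whereas the perturbations supported in $I$ that preserve mass, mean and variance form an infinite-dimensional space.

\begin{theorem}[Bias or noise]\label{thm:dich}
Let $\pi$ be generic and let Assumption~\ref{as:sel} hold. There are $c,N_0,L_0>0$ such that, for $N\ge N_0$, each law of a block allowed by Assumption~\ref{as:hom} has at least one of the following properties.
\begin{enumerate}
\item[(i)] For all $L\ge L_0$, every driver whose blocks have this law has $|\E\hat I-\pi(f_0)|\ge c/N$ for the integrand $f_0$ and $\gamma_1=\gamma^*$.
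\item[(ii)] For all $L\ge2$, every driver whose blocks have this law has $\Err\ge c(N+L)/n^2\ge cn^{-3/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:bias} to $f_0$. The number $\rho$ depends only on the law of a block. Choose $c_1$ small and $N_0,L_0$ large, so that the bound in that lemma is at most $|b(f_0)|/2$ whenever $\rho\le3c_1N^{-1/2}$, $N\ge N_0$ and $L\ge L_0$. If $\rho\le3c_1N^{-1/2}$, then (i) holds. Otherwise one of $f_1,f_2,f_3$ satisfies the hypothesis of Lemma~\ref{lem:first}, and (ii) holds.
\end{proof}

In particular, suppose that an infinite homogeneous sequence of blocks makes the algorithm consistent as $L\to\infty$, for every integrand and initial parameter. Since $\hat I$ is bounded, its bias then tends to zero. Under the conditions of the theorem this excludes (i), so (ii) applies to every initial segment of at least two blocks.

\section{Drivers That Attain the Bounds}\label{sec:upper}

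\subsection{A Latin hypercube across iterations}

Let $\sigma_1,\dots,\sigma_N$ be uniform random permutations of $\{1,\dots,L\}$, and let $\xi_{\ell,i}$ be uniform on $[0,1]$, all independent. Set
\begin{equation}\label{eq:lhs}
U_{\ell,i}=\big(\sigma_i(\ell)-\xi_{\ell,i}\big)/L .
\end{equation}
The blocks form a Latin hypercube sample \cite{MBC} of $L$ points in $[0,1]^N$, so this driver is block-exact. It is close in spirit to the shuffled points of \cite{Liao}.

\begin{theorem}[Upper bound]\label{thm:lhs}
Under Assumption~\ref{as:sel}, the driver \eqref{eq:lhs} satisfies $\Err\le C(N+L)/n^2$ for every target, all $N\ge N_0$ and all $L\ge2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lhs}.\end{proof}

\subsection{Optimal rates}

\begin{corollary}\label{cor:opt}
Let Assumption~\ref{as:sel} hold. Uniformly in $N\ge N_0$ and $L\ge2$,
\begin{align*}
\inf_{\text{block-exact drivers}}\Err&\asymp\frac{N+L}{n^2}&&\text{for every target,}\\
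\inf_{\text{homogeneous drivers}}\Err&\asymp\min\Big\{\frac1{N^2},\frac{N+L}{n^2}\Big\}&&\text{for every generic target.}
\end{align*}
The first expression is smallest when $N\asymp L$, where it has order $n^{-3/2}$.
\end{corollary}

\begin{proof}
The lower bounds are Theorems~\ref{thm:exact} and \ref{thm:dich}. Theorem~\ref{thm:lhs} gives the upper bound $C(N+L)/n^2$ in both classes. A shifted lattice in each iteration has $D_\ell\le1/N$, and hence $\Err\le CN^{-2}$ by \eqref{eq:e3}.
\end{proof}

For homogeneous drivers and generic targets there are thus three regimes:
\[
N^{-2}\quad(L\le\sqrt N),\qquad N^{-1}L^{-2}\quad(\sqrt N\le L\le N),\qquad N^{-2}L^{-1}\quad(L\ge N).
\]
The rate $n^{-3/2}$ can be beaten only in the first regime. There, all $L$ iterations together are no more accurate, up to a constant, than a single QMC importance sampling step with $N$ points.

\section{Discussion and Conclusions}

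\subsection{Contributions}

We have determined the best error of the adaptive method of \cite{SC} in a one-dimensional model, with independent selection and for two broad classes of drivers. For full-period generators and fixed $L$ we have also found the leading constant, for any selection rule.

These results are compatible with the slopes reported in \cite{SC}. For fixed $L$, the quantity $(N+L)/n^2$ decays like $n^{-2}$ while $N\ll L$, and like $n^{-1}$ once $N\gg L$. That paper recommends at least $250$ iterations and uses at most $1024$ proposals, and in such a range the change of slope would be hard to see. Its statistical models lie outside our assumptions, however, so this explanation is only a suggestion.

\subsection{Further research directions}

We do not know whether Theorem~\ref{thm:gen} holds when the selection variables come from the generator itself, nor whether some full-period generator attains $n^{-3/2}$. Unbounded state spaces, higher dimensions and proposals that depend on the current state are not treated here. Finally, the proof of Lemma~\ref{lem:first} points to a possible way around the lower bound. A driver could use very even blocks while the proposal is still changing quickly, and noisier blocks afterwards.

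\begin{thebibliography}{99}\small
\bibitem{AM} C.~Andrieu and \'E.~Moulines. On the ergodicity properties of some adaptive MCMC algorithms. \emph{Ann. Appl. Probab.} 16, 2006.
\bibitem{Cal} B.~Calderhead. A general construction for parallelizing Metropolis--Hastings algorithms. \emph{Proc. Natl. Acad. Sci. USA} 111, 2014.
\bibitem{BR} G.~Cardoso, S.~Samsonov, A.~Thin, \'E.~Moulines and J.~Olsson. BR-SNIS: bias reduced self-normalized importance sampling. arXiv:2207.06364, 2022.
\bibitem{CDWH} J.~Chen, J.~Du, X.~Wang and Z.~He. Enhanced convergence rates of adaptive importance sampling with recycling schemes via quasi-Monte Carlo methods. arXiv:2505.05037, 2025.
\bibitem{Chen} S.~Chen. \emph{Consistency and convergence rate of Markov chain quasi Monte Carlo with examples}. PhD thesis, Stanford University, 2011.
\bibitem{CDO} S.~Chen, J.~Dick and A.~B.~Owen. Consistency of Markov chain quasi-Monte Carlo on continuous state spaces. \emph{Ann. Statist.} 39, 2011.
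\bibitem{CMNO} S.~Chen, M.~Matsumoto, T.~Nishimura and A.~B.~Owen. New inputs and methods for Markov chain quasi-Monte Carlo. In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2010}. Springer, 2012.
\bibitem{DRZ} J.~Dick, D.~Rudolf and H.~Zhu. Discrepancy bounds for uniformly ergodic Markov chain quasi-Monte Carlo. \emph{Ann. Appl. Probab.} 26, 2016.
\bibitem{DDPZ} J.~Du, J.~Dick, Z.~Pan and H.~Zhu. Fixed-horizon error rates for Array-RQMC Metropolis--Hastings. arXiv:2610.36431, 2026.
\bibitem{DH} J.~Du and Z.~He. Unbiased Markov chain quasi-Monte Carlo for Gibbs samplers. arXiv:2403.04407, 2024.
\bibitem{Gol} S.~W.~Golomb. \emph{Shift Register Sequences}. Holden-Day, 1967.
\bibitem{HST} H.~Haario, E.~Saksman and J.~Tamminen. An adaptive Metropolis algorithm. \emph{Bernoulli} 7, 2001.
\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
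\bibitem{Liao} J.~G.~Liao. Variance reduction in Gibbs sampler using quasi random numbers. \emph{J. Comput. Graph. Statist.} 7, 1998.
\bibitem{MBC} M.~D.~McKay, R.~J.~Beckman and W.~J.~Conover. A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. \emph{Technometrics} 21, 1979.
\bibitem{Nie} H.~Niederreiter. \emph{Random Number Generation and Quasi-Monte Carlo Methods}. SIAM, 1992.
\bibitem{OT} A.~B.~Owen and S.~D.~Tribble. A quasi-Monte Carlo Metropolis algorithm. \emph{Proc. Natl. Acad. Sci. USA} 102, 2005.
\bibitem{SC} T.~Schwedes and B.~Calderhead. Quasi Markov chain Monte Carlo methods. arXiv:1807.00070, 2018.
\bibitem{Tje} H.~Tjelmeland. Using all Metropolis--Hastings proposals to estimate mean values. Technical report, Norwegian University of Science and Technology, 2004.
\bibitem{TO} S.~D.~Tribble and A.~B.~Owen. Construction of weakly CUD sequences for MCMC sampling. \emph{Electron. J. Stat.} 2, 2008.
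\bibitem{Wit} H.~S.~Witsenhausen. On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.} 28, 1975.
\end{thebibliography}

\appendix

\section{Proofs of the basic estimates, Section~\ref{sec:model}}\label{app:basic}

Put $T_1(y)=y-\mu^*$, $T_2=T_1^2-\Sigma^*$ and $a_\ell=\mu_\ell-\mu^*$. Both $T_1$ and $T_2$ are centred. Summing the parameter updates gives
\begin{equation}\label{eq:sum}
\begin{aligned}
\ell a_\ell&=a_1+\sum_{k<\ell}\hp_k(T_1),\\
\ell(\Sigma_\ell-\Sigma^*)&=\Sigma_1-\Sigma^*+\sum_{k<\ell}\Big[\hp_k(T_2)+a_{k+1}\big(a_{k+1}-2\hp_k(T_1)\big)\Big].
\end{aligned}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:path}}

Let $d=\max_k\|D_k1_G\|_p$. By \eqref{eq:e3}, $\|\hp_k(T_j)1_G\|_p\le Cd$. The first line of \eqref{eq:sum} and Minkowski's inequality give $\|(a_\ell-a_1/\ell)1_G\|_p\le Cd$. Since $|a_\ell|\le2$, the $k$th summand in the second line differs from $a_1^2/(k+1)^2$ by at most $Cd$ in the same norm. Now compare with \eqref{eq:bar}. \qed

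\subsection{Proof of Lemma~\ref{lem:ret}}

By \eqref{eq:e1},
\[
S-\sum_\ell e_\ell(\gamma_\ell)=\frac1N\sum_\ell\big[(w_{\gamma_\ell}f)(X_{\ell-1})+O(D_\ell)\big].
\]
This is always $O(L/N)$. Put $\phi=w_{\gamma^*}f$. Lemma~\ref{lem:path} gives $\|\gamma_\ell-\gamma^*\|_2\le C(\delta+1/\ell)$. Replacing $w_{\gamma_\ell}f$ by $\phi$ therefore changes the right hand side by at most $C(\delta L+1+\log L)/N$ in $L^2$. Under Assumption~\ref{as:sel}, the variables $\phi(X_\ell)-\hp_\ell(\phi)$ are bounded martingale differences given the driver, so their sum has $L^2$ norm at most $C\sqrt L$. Finally $\hp_\ell(\phi)=b(f)+O(D_\ell)$ by \eqref{eq:e3}, and the term with $X_0$ contributes $O(1/N)$. \qed

\subsection{Proof of Lemma~\ref{lem:comp}}

Unprimed quantities belong to the run $S_\theta$ and primed ones to $S_0$. Put $\Delta_\ell=\gamma_\ell-\gamma_\ell'$. We work on $G$, where Lemma~\ref{lem:path} with $p=\infty$ gives
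\begin{equation}\label{eq:near}
\gamma_\ell=\gamma^*+(0,\theta/\ell)+O(\eta),\qquad\gamma_\ell'=\gamma^*+O(\eta).
\end{equation}
By \eqref{eq:e1} and \eqref{eq:e2},
\[
|\hp_k(T_j)-\hp_k'(T_j)|\le C(\eta|\Delta_k|+1/N).
\]
In both runs, $a_k$ and $\hp_k(T_1)$ are $O(\eta)$, and $a_{k+1}$ is a convex combination of them. So the products $a_{k+1}(a_{k+1}-2\hp_k(T_1))$ of the two runs also differ by at most $C(\eta|\Delta_k|+1/N)$. Subtracting the two versions of \eqref{eq:sum} gives
\[
|\ell\Delta_\ell-(0,\theta)|\le C\eta\sum_{k<\ell}|\Delta_k|+C\ell/N .
\]
Since $\ell\le N$, the discrete Gronwall inequality yields $\ell|\Delta_\ell|\le C\exp(C\eta\Lambda)\le C'$. Substituting this back, we obtain
\begin{equation}\label{eq:delta}
|\Delta_\ell-(0,\theta/\ell)|\le C(\eta\Lambda/\ell+1/N).
\end{equation}
Next, write
\begin{align*}
e_\ell(\gamma_\ell)-e_\ell(\gamma_\ell')&=\Delta_\ell\cdot\int_0^1\nabla e_\ell(\gamma_\ell'+t\Delta_\ell)\,\mathrm dt,\\
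\nu_\ell(h_{\theta/\ell}-h_0)&=(0,\theta/\ell)\cdot\int_0^1\nu_\ell\big(\nabla_\gamma h_{\gamma^*+t(0,\theta/\ell)}\big)\,\mathrm dt .
\end{align*}
By \eqref{eq:e2} and \eqref{eq:near}, both integrands are $O(D_\ell)$ and they differ by $O(\eta D_\ell)$. By \eqref{eq:delta}, the two left hand sides differ by at most $CD_\ell(\eta\Lambda/\ell+1/N)$. The sum of these bounds has $L^2$ norm at most $C\delta(\eta\Lambda^2+L/N)$. It remains to apply Lemma~\ref{lem:ret} to both runs, where the terms $Lb(f)/N$ cancel. \qed

\section{Proof of Lemma~\ref{lem:gen}, parts of a period}\label{app:gen}

The proof uses two classical tools, the shift-and-add property of maximal sequences \cite{Gol} and the estimation of partial periods by Gauss sums \cite{Nie}.

\medskip\noindent\textbf{Second moments.} The map $\out$ is a homomorphism from $(\mathbb F,+)$ to $([0,1),\oplus)$. Almost every coset $u\oplus\out(\mathbb F)$ has exactly one point in each interval $[j/Q,(j+1)/Q)$. Averaging over cosets,
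\[
\Pi\phi(u)=\frac1Q\sum_{y\in\mathbb F}\phi(u\oplus\out(y)),
\]
is an orthogonal projection of $L^2[0,1]$. If $\phi$ has integral zero and variation at most $M$, then $\|\phi\|\le M$ and $\|\Pi\phi\|\le M/Q$.

For $s\not\equiv t\pmod P$ we have $u_s=u_t\oplus\out((\alpha^s-\alpha^t)z)$. Here $u_t$ is uniform and independent of $z$, and $(\alpha^s-\alpha^t)z$ is uniform on $\mathbb F^\times$. Hence
\[
\E\,\phi(u_t)\psi(u_s)=\big(Q\langle\Pi\phi,\Pi\psi\rangle-\langle\phi,\psi\rangle\big)/P .
\]
Put $\phi_t=g_\ell$ for the positions $t$ in block $\ell$. Summing over these $n\le P$ positions,
\begin{align*}
\E\Big(\sum_t\phi_t(u_t)\Big)^2&=\frac QP\sum_t\big(\|\phi_t\|^2-\|\Pi\phi_t\|^2\big)+\frac QP\Big\|\sum_t\Pi\phi_t\Big\|^2-\frac1P\Big\|\sum_t\phi_t\Big\|^2\\
&=N\sum_\ell\|g_\ell\|^2-\frac{n^2}P\|\bar g\|^2+O(M^2).
\end{align*}
Dividing by $N$ gives \eqref{eq:cov}. Now take $g_\ell=1_{[0,u]}-u$ on one block and zero on the others. This gives $\E(\nu_\ell[0,u]-u)^2\le C/N$, and hence $\delta\le CN^{-1/2}$.

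\medskip\noindent\textbf{Uniform bound.} Fix $z$ and $\xi$, and let $\chi$ be a nontrivial additive character of $\mathbb F$. The sums $\sum_{t=1}^P\chi(\alpha^tz)\omega^t$ with $\omega^P=1$ are Gauss sums, of modulus at most $\sqrt Q$. The normalised Fourier coefficients of an interval in $\mathbb Z/P\mathbb Z$ have $\ell^1$ norm at most $C\log Q$. So the sum of $\chi(\alpha^tz)$ over any block is at most $C\sqrt Q\log Q$ in modulus.

The set $\{y\in\mathbb F:\out(y)\oplus\xi<j/Q\}$ has $j$ elements. It is a cyclic interval in the LCG case, and a disjoint union of at most $r$ affine subspaces in the LFSR case. In both cases its indicator has normalised Fourier coefficients of $\ell^1$ norm at most $C\log Q$. Therefore
\[
\sup_u|\nu_\ell[0,u]-u|\le 1/Q+C\sqrt Q\,(\log Q)^2/N .
\]
The last claim follows from $n<Q\le2n+1$. \qed

\section{Proofs for the lower bounds, Section~\ref{sec:lower}}

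\subsection{Proof of Lemma~\ref{lem:sel}}\label{app:sel}

We may rescale so that $\Lip f=1$. Condition on the driver. Let $\Gamma_\ell(x,\gamma)$ be the value of $\gamma_{\ell+1}$ when $(X_{\ell-1},\gamma_\ell)=(x,\gamma)$, and let $V_\ell(x,\gamma)$ be the expectation of $\sum_{k\ge\ell}\hp_k(f)$ from this state. Then $V_{L+1}=0$ and
\[
V_\ell(x,\gamma)=\hp_\ell^{x,\gamma}\big(f+V_{\ell+1}(\cdot,\Gamma_\ell(x,\gamma))\big).
\]
The weights have bounded logarithmic derivatives, and the retained state has normalised weight $O(1/N)$. So there is $C_0\ge1$, independent of the driver, with the following properties. For Lipschitz $g$, the function $\hp^{x,\gamma}_\ell(g)$ has Lipschitz constants at most $C_0\Lip(g)/N$ in $x$ and $C_0\Lip(g)$ in $\gamma$. The map $\Gamma_\ell$ has Lipschitz constants at most $C_0/(N\ell)$ in $x$ and $1+C_0/\ell$ in $\gamma$.

Let $A_\ell$ and $B_\ell$ be the Lipschitz constants of $V_\ell$ in $x$ and in $\gamma$. It follows that
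\[
A_\ell\le\frac{C_0}N\Big(1+A_{\ell+1}+\frac{B_{\ell+1}}\ell\Big),\qquad B_\ell\le B_{\ell+1}+C_0\Big(1+A_{\ell+1}+\frac{B_{\ell+1}}\ell\Big).
\]
Let $N\ge3C_0$, $0<\beta\le1/(6C_0)$ and $(1-\beta)L\le\ell\le L$. Backward induction gives $A_\ell\le3C_0/N$ and $B_\ell\le3C_0(L+1-\ell)$, because at each step $A_{\ell+1}\le1$ and $B_{\ell+1}/\ell\le6C_0\beta\le1$.

The same estimates show that $x\mapsto V_\ell(x,\gamma)-\hp_\ell^{x,\gamma}(f)$ has Lipschitz constant at most $C(1/N+\beta)/N$. Together with \eqref{eq:e1} and $1/N\le CD_\ell$, this gives
\begin{equation}\label{eq:V}
NV_\ell(x,\gamma)=c_\ell(\gamma)+(w_\gamma f)(x)+O(D_\ell+\beta),
\end{equation}
where $c_\ell(\gamma)$ does not depend on $x$.

The function $w_\gamma f$ changes sign, so $\min_{\gamma\in\Y}\Var_\pi(w_\gamma f)>0$. By \eqref{eq:e3}, its variance under $\hp_{\ell-1}$ is $\Var_\pi(w_\gamma f)+O(D_{\ell-1})$, uniformly in $\gamma$. By \eqref{eq:V} we can thus fix $\beta$ and $\eta_0$ so that
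\[
\Var_{\hp_{\ell-1}}\big(V_\ell(\cdot,\gamma)\big)\ge cN^{-2}\quad\text{for all }\gamma,\qquad\text{whenever }D_{\ell-1},D_\ell\le\eta_0 .
\]
The parameter $\gamma_\ell$ is determined before $X_{\ell-1}$ is drawn. The left hand side at $\gamma=\gamma_\ell$ is therefore the conditional variance of the increment of the Doob martingale of $S$ at that draw.

There are at least $\beta L$ indices $\ell$ in our range, and all of them are at least two. For each, the event $\{D_{\ell-1},D_\ell\le\eta_0\}$ has probability at least $1/2$. Hence $\Var S\ge c\beta L/(2N^2)$, and we divide by $L^2$. \qed

\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}

For $\Phi\in C_c^\infty(0,1)$, the function $f_\Phi=(\Phi\circ F_{\gamma^*})'/\pi$ is smooth and centred. Put $\tau_\gamma=F_{\gamma^*}\circ\Psi_\gamma$, so that $\tau_{\gamma^*}$ is the identity. Then $h^{f_\Phi}_\gamma=(\Phi\circ\tau_\gamma)'$. At $\gamma=\gamma^*$, the functions $h$, $\partial_\mu h$, $\partial_\Sigma h$ and $\partial^2_\Sigma h$ are thus the derivatives in $u$ of
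\[
\mathcal L_1\Phi=\Phi,\quad\mathcal L_2\Phi=(\partial_\mu\tau)\Phi',\quad\mathcal L_3\Phi=(\partial_\Sigma\tau)\Phi',\quad\mathcal M\Phi=(\partial_\Sigma\tau)^2\Phi''+(\partial_\Sigma^2\tau)\Phi',
\]
respectively. These operators depend only on $\gamma^*$ and $\varepsilon$.

We have $\partial_\Sigma\tau=-(\partial_\Sigma F_{\gamma^*})\circ\Psi_{\gamma^*}$. This is not identically zero, since $\partial_\Sigma\log q_\gamma$ is a nonconstant quadratic. Choose an open interval $J\subset(0,1)$ on which it has no zero. On $J$ the operator $\mathcal M$ is a regular second order differential operator, so it is injective on $C_c^\infty(J)$. This proves the first claim, because a nonzero function of compact support has a nonzero derivative.

Given $\psi\in C_c^\infty(J)$, solve $\mathcal M\Phi=\psi$ with $\Phi=0$ to the left of the support of $\psi$. To the right of the support, $\Phi$ agrees with a solution of the homogeneous equation on $J$. This solution lies in a two-dimensional space and depends linearly on $\psi$. When it is zero, $\Phi\in C_c^\infty(J)$. Hence $\mathcal MC_c^\infty(J)$ has codimension at most two in $C_c^\infty(J)$, and
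\[
\mathcal V=\{\Phi\in C_c^\infty(J):\ \mathcal L_j\Phi\in\mathcal MC_c^\infty(J)\text{ for }j=1,2,3\}
\]
has codimension at most six.

A change of variables gives $b(f_\Phi)=\int_J(w_{\gamma^*}\circ\Psi_{\gamma^*})\Phi'$. The functions $W\in C^\infty(J)$ with $\int_JW\Phi'=0$ for all $\Phi\in\mathcal V$ form a space of dimension at most seven, because $W'$ annihilates $\mathcal V$. Let $I=\Psi_{\gamma^*}(J)$, and let $E$ consist of the functions $q_{\gamma^*}\cdot(W\circ F_{\gamma^*})$ for these $W$.

If $\pi|_I\notin E$, there is $\Phi_0\in\mathcal V$ with $b(f_{\Phi_0})\ne0$. Choose $\Phi_j\in C_c^\infty(J)$ with $\mathcal M\Phi_j=\mathcal L_j\Phi_0$ for $j=1,2,3$. The functions $f_{\Phi_0},\dots,f_{\Phi_3}$, multiplied by a common small constant, have the required properties. \qed

\section{Proof of Theorem~\ref{thm:lhs}, upper bound}\label{app:lhs}

We may assume that $f$ is centred with $\|f\|_{C^3}\le2$. Constants in this proof do not depend on $f$. We use the Poisson equation, as is customary for adaptive MCMC \cite{AM}.

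\medskip\noindent\textbf{Poisson equation.} Let $\mathcal B$ be the Banach space of functions $g_\gamma(y)$ in $C^3(\Y\times\Omega)$ with $\pi(g_\gamma)=0$ for all $\gamma$. For $g\in\mathcal B$ put $h^g_\gamma=(w_\gamma g_\gamma)\circ\Psi_\gamma$. For a block $u$ with empirical measure $\nu$, equation \eqref{eq:ratio} gives
\[
R^g(x,\gamma;u):=\hp^{x,\gamma}(g_\gamma)-\nu(h_\gamma^g)=\frac{(w_\gamma g_\gamma)(x)/N-\nu(h^g_\gamma)\big(\nu(s_\gamma)+w_\gamma(x)/N\big)}{1+\nu(s_\gamma)+w_\gamma(x)/N}.
\]
Let $u$ be uniform on $[0,1]^N$. Then $\nu(h_\gamma^g)$, $\nu(s_\gamma)$ and their derivatives up to order three are averages of bounded IID variables with mean zero. Their $L^4$ norms are at most $C\|g\|_{C^3}N^{-1/2}$ and $CN^{-1/2}$, respectively. The denominator is bounded below and has bounded derivatives. Hence
\begin{equation}\label{eq:R}
\|\partial^\alpha_{x,\gamma}R^g(x,\gamma;u)\|_2\le C\|g\|_{C^3}/N,\qquad|\alpha|\le3 .
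\end{equation}

Put $(\mathcal Pg)_\gamma(x)=\E\,\hp^{x,\gamma}(g_\gamma)=\E R^g(x,\gamma;u)$. For IID $y_0,\dots,y_N\sim q_\gamma$, symmetry in the $N+1$ points gives
\[
\pi\big((\mathcal Pg)_\gamma\big)=\E\Big[w_\gamma(y_0)\frac{\sum_i(w_\gamma g_\gamma)(y_i)}{\sum_iw_\gamma(y_i)}\Big]=\pi(g_\gamma)=0 .
\]
So $\mathcal P$ acts on $\mathcal B$, with norm at most $C/N$ by \eqref{eq:R}. For $N\ge N_0$ we may define $g=\sum_{j\ge0}\mathcal P^jf$ and $\phi=\mathcal Pg=g-f$. They satisfy $\|g\|_{C^3}\le C$ and $\|\phi\|_{C^3}\le C/N$. The function $H=R^g-\phi$ and its derivatives in $(x,\gamma)$ up to order three have mean zero in $u$ and $L^2$ norm at most $C/N$.

\medskip\noindent\textbf{Decomposition.} Write $h^g_\gamma-h^g_{\gamma^*}=(\gamma-\gamma^*)\cdot k_\gamma$, where $k_\gamma=\int_0^1\nabla_\gamma h^g_{\gamma^*+t(\gamma-\gamma^*)}\,\mathrm dt$. The function $k_\gamma$ and its derivatives in $\gamma$ up to order two are bounded and have integral zero. Since $f=g-\phi$,
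\[
S=\sum_\ell\nu_\ell(h^g_{\gamma^*})+\sum_\ell\big[\phi_{\gamma_\ell}(X_{\ell-1})-\hp_\ell(\phi_{\gamma_\ell})\big]+\sum_\ell W_\ell,
\]
where
\[
W_\ell=(\gamma_\ell-\gamma^*)\cdot\nu_\ell(k_{\gamma_\ell})+H(X_{\ell-1},\gamma_\ell;U_\ell).
\]
We show that each of the three sums has $L^2$ norm at most $C(N^{-1/2}+\sqrt L/N)$.

Given the permutations, the first sum has mean zero and consists of $n$ independent terms, each of variance at most $C(NL)^{-2}$. Its second moment is therefore at most $C/n$.

In the second sum, add and subtract $\phi_{\gamma_\ell}(X_\ell)$. The terms $\phi_{\gamma_\ell}(X_\ell)-\hp_\ell(\phi_{\gamma_\ell})$ are martingale differences of size $O(1/N)$. The remaining terms telescope to $O((1+\log L)/N)$, because $|\gamma_{\ell+1}-\gamma_\ell|\le C/\ell$. So the second sum has norm at most $C\sqrt L/N$.

\medskip\noindent\textbf{Dependence between blocks.} Let $\mathcal F_\ell$ be generated by $U_1,\dots,U_\ell$ and $v_1,\dots,v_\ell$, and put $m=L-\ell+1$. Given $\mathcal F_{\ell-1}$, the entries of $U_\ell$ are independent, and $U_{\ell,i}$ is uniform on the $m$ strata not yet used in coordinate $i$.

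Let $\psi$ have integral zero, and put $T\psi=\E[\psi(U_{\ell,i})\mid U_{1,i},\dots,U_{\ell-1,i}]$. This is the mean of $m$ values drawn without replacement from the $L$ stratum averages of $\psi$. By \cite[Theorem~4]{Hoe}, the expectation of a continuous convex function of such a mean is at most its value for sampling with replacement. Thus
\[
\|T\psi\|_2\le m^{-1/2}\|\psi\|,\qquad\|T\psi\|_4\le Cm^{-1/2}\sup|\psi| .
\]
The $N$ coordinates are independent and $T\psi$ has mean zero, so
\begin{equation}\label{eq:c1}
\|\E[\nu_\ell(\psi)\mid\mathcal F_{\ell-1}]\|_4\le C(Nm)^{-1/2}\sup|\psi| .
\end{equation}
On $L^2([0,1]^N)$, conditional expectation given $\mathcal F_{\ell-1}$ acts as $T^{\otimes N}$. The operator $T$ fixes constants and preserves mean zero. Hence $T^{\otimes N}$ maps the components of the ANOVA decomposition to orthogonal variables, and contracts a component in $j$ coordinates by a factor at most $m^{-j/2}$. This is the tensorisation of maximal correlation \cite{Wit}. For every $\psi\in L^2([0,1]^N)$ with mean zero it gives
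\begin{equation}\label{eq:c2}
\|\E[\psi(U_\ell)\mid\mathcal F_{\ell-1}]\|_2\le m^{-1/2}\|\psi(U_\ell)\|_2 .
\end{equation}

\medskip\noindent\textbf{The third sum.} We need these bounds at the random point $(X_{\ell-1},\gamma_\ell)$. A function $\psi$ on a fixed box satisfies $\sup|\psi|\le C\sum_A\int|\partial_A\psi|$, where $\partial_A$ differentiates once in each coordinate of the set $A$. This follows by iterating the one-dimensional inequality. We apply it on $\Y$ and on $\Omega\times\Y$, together with Minkowski's inequality. Each block is uniform, so \eqref{eq:R}, \eqref{eq:c1} and \eqref{eq:c2} give
\begin{align*}
\big\|\sup_\gamma|\nu_\ell(k_\gamma)|\big\|_4&\le \frac C{\sqrt N},&
\big\|\sup_\gamma|\E[\nu_\ell(k_\gamma)\mid\mathcal F_{\ell-1}]|\big\|_4&\le\frac C{\sqrt{Nm}},\\
\big\|\sup_{x,\gamma}|H(x,\gamma;U_\ell)|\big\|_2&\le\frac CN,&
\big\|\sup_{x,\gamma}|\E[H(x,\gamma;U_\ell)\mid\mathcal F_{\ell-1}]|\big\|_2&\le\frac C{N\sqrt m}.
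\end{align*}
The pair $(X_{\ell-1},\gamma_\ell)$ is $\mathcal F_{\ell-1}$-measurable, and $\|\gamma_\ell-\gamma^*\|_4\le C(1/\ell+N^{-1/2})$ by Lemma~\ref{lem:path}. With $\kappa_\ell=1/(\ell\sqrt N)+1/N$, H\"older's inequality therefore gives
\[
\|W_\ell\|_2\le C\kappa_\ell,\qquad\|\E[W_\ell\mid\mathcal F_{\ell-1}]\|_2\le C\kappa_\ell(L-\ell+1)^{-1/2}.
\]
Splitting $\sum_\ell W_\ell$ into a martingale and its conditional means, we obtain
\[
\Big\|\sum_\ell W_\ell\Big\|_2\le C\Big(\sum_\ell\kappa_\ell^2\Big)^{1/2}+C\sum_\ell\frac{\kappa_\ell}{\sqrt{L-\ell+1}}\le C\Big(\frac1{\sqrt N}+\frac{\sqrt L}N\Big).
\]
Here we used $\sum_\ell\ell^{-1}(L-\ell+1)^{-1/2}\le\sum_{j\ge1}j^{-3/2}$, which follows from H\"older's inequality.

Altogether $\E S^2\le C(N+L)/N^2$. Dividing by $L^2$ completes the proof. \qed

\end{document}
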